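# Counting More Sources Than Sensors with Unknown Noise Variance: Sharp Limits for a Linear Array with Random Directions of Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for estimating the number $K$ of sources at a uniform linear array of $D$ sensors require $K<D$. We determine how many sources such an array can count, where counting means estimating $K$ with vanishing relative error as $D\to\infty$. The sources have independent uniform spatial frequencies and independent Gaussian amplitudes on $M$ tones, and $K\gg\sqrt D$. If they share one unknown power and the noise variance is unknown, counting is possible if and only if $K\ll D^{5/4}\min(M,D)^{3/4}$ and the per-source array signal-to-noise ratio is much larger than $M^{-1/2}(D/K^2)^{1/6}$. Thus one tone can suffice for $K\ll D^{5/4}$, while no number of tones reaches $K$ of order $D^2$. With known noise variance, the bound on $K$ becomes $MD^{3/2}$. Estimators based on the fast Fourier transform attain these limits. If the individual powers are only known to lie in a given interval, then, away from transition points, the best relative error equals the error of an explicit polynomial approximation problem.

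## I. Introduction

A uniform linear array sees each far-field source as a complex sinusoid across its sensors, with a frequency set by the direction of arrival (DOA). The first question asked of its output is how many sources are present. Principal component analysis (PCA) and the MUSIC algorithm both need this number as an input.

Tran and Wang [1] treat the question in a Bayesian model with uniform spatial frequencies, Gaussian multi-tone amplitudes of one unknown variance, and unknown noise variance. Their closed-form rule assumes $K<D$ and orthogonal steering vectors. They observe a limit near $-10$ dB on the signal-to-noise ratio (SNR) in simulations, and they leave correlated steering vectors and individual source powers open.

Behind these problems lies a more basic one: when do the data determine $K$ at all? We answer this, in relative error, for $K\gg\sqrt D$. In this range the uniform prior produces many pairs of sources within a beamwidth, so orthogonality fails. The restriction $K<D$ turns out to play no role in the answer.

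### A. Related works

Information criteria [2] and random matrix tests [3], [4] count the eigenvalues that separate from a noise subspace, so they need $K<D$. Unique localization of arbitrary signals has the same restriction [5]. Cumulant methods of fixed order localize $O(D)$ non-Gaussian sources with a uniform array [6]. Nested and co-prime arrays handle order $D^2$ sources, but use an aperture of order $D^2$ [7], [8].

Counting unresolved sources from fluctuations is an old idea. It underlies Scheuer's method in radio astronomy [9], and the ratio of cumulants used below is a classical estimator of the rate of shot noise [10]. The closest work for arrays is that of Ryan and Debbah [11]. They compute moments of random Vandermonde matrices, mainly for $K$ proportional to $D$, and apply them to estimating the number of sources. To our knowledge, these works give neither the range in which counting is possible nor a converse valid for all estimators.

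Several proof ideas are adapted from other fields. The duality between moment matching and polynomial approximation comes from functional estimation [12], [13]. Our entropy estimate splits de Bruijn's integral as in [14], using an anisotropic semigroup as in [15]. A third moment also governs the transition from Wishart to Gaussian matrices [16].

### B. Paper's contributions

For equal powers in the model above, Theorem 2 gives a necessary and sufficient condition for counting, with no logarithmic gap. It covers every number of tones and every SNR, with known or unknown noise variance. Corollary 3 puts the condition in explicit form.

The converse must hold even when the covariance matrix is observed exactly. For this we prove that the first $D-1$ Fourier coefficients of $K$ uniform points are jointly Gaussian up to relative entropy $O(D^2/K)$, after a negligible truncation when $K\gg D\log D$ (Theorem 7).

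Our variance bound holds for arbitrary amplitude matrices. Hence equal-power sources with any overlap of tones, even fully coherent ones, can be counted for $\sqrt D\ll K\ll D^{5/4}$ when the noise does not exceed the total source power (Corollary 4).

For unequal powers in a known interval, Theorem 5 gives the exact limiting minimax relative error, outside logarithmic windows around a sequence of transition points.

### C. Paper's organization

Section II defines the model, and Section III constructs the estimators. Section IV proves the counting limit. Section V treats independent, overlapping and decayed multi-tone sources, and Section VI concludes. The two probabilistic theorems behind the converses are proved in the appendices.

## II. Sensor array's model

We write $a\ll b$ for $a/b\to0$, and $a\lesssim b$ for $a=O(b)$. Integrals over $\omega$ use the uniform probability measure on $[-\pi,\pi)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. TV and KL denote total variation distance and relative entropy.

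### A. Random DOA model

As in [1], the output of $D$ sensors at $M$ tones is
$$Y=V_\omega A+Z\in\mathbb C^{D\times M}.\tag{1}$$
The columns of $V_\omega$ are the steering vectors $v(\omega_k)=(e^{\mathrm i d\omega_k})_{d=1}^D$, $k\le K$. The $k$-th row of $A$ is the amplitude vector $a_k\in\mathbb C^M$. The entries of $Z$ are independent $\mathcal{CN}(0,\sigma^2)$.

Unless stated otherwise, the $\omega_k$ are uniform, $a_{k,m}\sim\mathcal{CN}(0,p_k)$, and all these variables are independent. Given the DOAs, the columns of $Y$ are then independent $\mathcal{CN}(0,\Sigma)$, with
$$\Sigma=\sigma^2I+\sum_{k=1}^Kp_ku(\omega_k),\qquad u(\omega)=v(\omega)v(\omega)^*,\qquad\int u\,d\omega=I.\tag{2}$$

We identify a Hermitian Toeplitz matrix with first column $(r_j)$ with the real vector $(r_0,\sqrt2\operatorname{Re}r_j,\sqrt2\operatorname{Im}r_j)_{1\le j<D}$. In these coordinates $u(\omega)$ becomes
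$$\tilde u(\omega)=(1,\varphi(\omega)),\qquad\varphi(\omega)=\sqrt2\,(\cos j\omega,\sin j\omega)_{1\le j<D}.\tag{3}$$
Note that $\|\tilde u\|^2=2D-1$ and $\int\tilde u\tilde u^Td\omega=I$.

We will use the following case of the matrix Chernoff bound [17]. If $x_1,\dots,x_m$ are i.i.d. vectors of dimension at most $2D$, with $\mathbb Exx^*=I$ and $\|x\|^2\le2D$, then
$$\Pr\Big[\Big\|\frac1m\sum_kx_kx_k^*-I\Big\|>\frac14\Big]\le4De^{-m/(96D)}.\tag{4}$$

### B. Countability condition

A *design* consists of $M$ and positive nominal values $K_0,p_0,\sigma_0^2$. These may depend on $D$ in any way, subject to the standing assumption
$$K_0^2/D\to\infty.\tag{5}$$
The nominal received power is $P_0=\sigma_0^2+K_0p_0$. Following [1], we set $\mathrm{SNR}=Dp_0/\sigma_0^2$. We consider three parameter classes.

- $\Theta$ (equal powers, unknown noise): $K_0/2\le K\le2K_0$, all $p_k$ equal one value $p\in[p_0/2,2p_0]$, and $0<\sigma^2\le2P_0$.
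- $\Theta^\circ$ (equal powers, known noise): the subset of $\Theta$ with $\sigma^2=\sigma_0^2$.
- $\Theta_R$ (unequal powers), for fixed $R>1$: $K_0/(2R^2)\le K\le2K_0$, each $p_k\in[p_0,Rp_0]$, and $0<\sigma^2\le2RP_0$.

Thus unknown noise is allowed to make up a constant share of the received power.

A class is *countable* if some estimator $\hat K(Y)$, which may depend on the design, satisfies
$$\sup\Pr\big[|\hat K/K-1|>\epsilon\big]\to0\quad\text{for every }\epsilon>0,$$
where the supremum is over the class. This asks neither for the exact integer $K$ nor for the DOAs.

The results are expressed through
$$W=\frac{P_0^2}{MD^2p_0^2},\qquad U=1+\frac{K_0}{D}+W,\qquad\Lambda_n=\frac{K_0^2}{DU^n}.\tag{6}$$
Intuitively, in units of one source's power, $K_0/D$ is the variance of the power in a beam due to the random DOAs, and $W$ is its variance due to the finite number of tones.

## III. Cross-spectrum algorithm

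This section estimates the power sums $\kappa_n=\sum_kp_k^n$, $n\ge2$, without knowledge of the noise variance.

### A. Subarray spectra

Fix $n\ge2$ and let $D\ge2n$. Put $h=\lfloor D/(2n)\rfloor$ and $w=\lfloor h/(4n)\rfloor$. Let $I_0,I_1,I_2$ be the sets of sensors within distance $w$ of $nh$, $(n-1)h$ and $(2n-1)h$, respectively. Writing $y_d\in\mathbb C^M$ for the output of sensor $d$, define
$$b_i(\omega)=\sum_{d\in I_i}e^{-\mathrm id\omega}y_d,\qquad C_i(\omega)=\frac{b_i(\omega)^*b_0(\omega)}{M}.$$

Let $\mathcal I$ be the set of $d\in I_0^n\times I_1^{n-1}\times I_2$ with $d_1+\dots+d_n=d_{n+1}+\dots+d_{2n}$. The centres satisfy this equation. So any choice of the first $2n-1$ indices within $w/(2n)$ of their centres can be completed, and $|\mathcal I|\ge c_nD^{2n-1}$.

Our statistic is $T_n=\operatorname{Re}T$, where
$$T=\frac1{|\mathcal I|}\int C_1^{n-1}C_2\,d\omega=\frac{1}{|\mathcal I|M^n}\sum_{d\in\mathcal I}\ \sum_{m_1,\dots,m_n}\ \prod_{\alpha=1}^ny_{d_\alpha,m_\alpha}\overline{y_{d_{n+\alpha},m_\alpha}}.\tag{7}$$
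The integrand is a trigonometric polynomial of degree $O(D)$, so the fast Fourier transform evaluates $T_n$ in $O(MD\log D)$ operations.

Call each of the $2n$ factors in (7) a *leg*. Give it the sign $s_\alpha=-1$ if it is conjugated, and $+1$ otherwise. For a set $B$ of legs, put $\ell_B(d)=\sum_{\alpha\in B}s_\alpha d_\alpha$. The subarrays are chosen so that
$$|\ell_B(d)|>h/2\quad\text{for every nonempty proper subset }B.\tag{8}$$

To see this, suppose $B$ has $i$ legs in $I_0$, $j$ in $I_1$ and $e$ in $I_2$. The signed sum of their centres is $h[n(i-j-e)+j-e(n-1)]$. Since $|j-e(n-1)|<n$, it vanishes only for $(i,j,e)=(0,0,0)$ or $(n,n-1,1)$. The deviations from the centres total less than $h/2$, which proves (8).

### B. Arbitrary amplitudes

**Theorem 1.** *Let $A$ be any deterministic matrix, and put*
$$q_k=\frac{\|a_k\|^2}{M},\qquad\bar q=\Big(\frac1K\sum_kq_k^{2n}\Big)^{1/(2n)},\qquad\Phi=\frac{\|A^*A+\sigma^2I_M\|_F^2}{M^2}.$$
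*Let the $\omega_k$ be i.i.d. and independent of the noise. Suppose that $\hat\rho(j)=\mathbb Ee^{\mathrm ij\omega_1}$ vanishes for $|j|>h/2$ and that $\sum_j|\hat\rho(j)|\le\beta$. (Uniform DOAs satisfy this with $\beta=1$.) Then*
$$\mathbb ET_n=\sum_kq_k^n,\qquad\operatorname{Var}T_n\le C_{n,\beta}\,DQ^n,\qquad Q=\bar q^{\,2}\Big(1+\frac KD\Big)+\frac{\Phi}{D^2}.$$

*Proof.* The mean of a product of legs is the sum, over partitions of the legs, of the products of the joint cumulants of the blocks. By independence, the cumulant of a block $B$ is
$$c_B(d)\sum_k\prod_{\alpha\in B}a^{(s_\alpha)}_{k,m_\alpha},\tag{9}$$
plus a noise term $\sigma^2\delta_{dd'}\delta_{mm'}$ when $B$ consists of two legs of opposite signs. Here $a^{(+1)}=a$, $a^{(-1)}=\bar a$, and $c_B(d)$ is the joint cumulant of the variables $e^{\mathrm is_\alpha d_\alpha\omega_1}$.

The coefficient $c_B(d)$ is a fixed linear combination of the products $\prod_{B'}\hat\rho(\ell_{B'}(d))$, taken over partitions of $B$ into sets $B'$. Hence, for $|B|\le4n$,
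$$|c_B(d)|\le\Psi(\ell_B(d)),\qquad\Psi=C_n\sum_{r=1}^{4n}|\hat\rho|^{*r},\qquad\|\Psi\|_{\ell^1}\le C_{n,\beta},$$
where $*r$ denotes a convolution power. The factor $\delta_{dd'}$ obeys the same bound.

*Mean.* By (8), every proper block has zero cumulant, and the full block has $c_B(d)=1$. This gives $\mathbb ET=\sum_kq_k^n$.

*Variance.* The product $T\bar T$ has $4n$ legs, forming two copies. A contributing block that lies inside one copy must be that whole copy. The partition into the two copies contributes $|\mathbb ET|^2$. So $\mathbb E|T-\mathbb ET|^2$ is a sum over partitions in which every block meets both copies.

Fix such a partition, with $b$ blocks. For each block of size two, choose either (9) or the noise term. There are boundedly many choices, and each gives a sum over sensors times a sum over tones.

Consider the sum over sensors. The $b$ forms $\ell_B$ and the signed sum of the first copy are linearly independent, because each block has a leg in the second copy. Prescribing their values leaves at most $D^{4n-b-1}$ choices of sensors. Summing over the values of the $\ell_B$ and dividing by $|\mathcal I|^2$ gives at most $C_{n,\beta}D^{1-b}$.

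For the sum over tones, attach a factor $M^{-1/2}$ to each leg, and first sum over the tone indices internal to each block. Each block becomes a tensor $\mathcal T_B$, and each remaining index is shared by two different tensors. Repeated use of the Cauchy–Schwarz inequality bounds the full sum by $\prod_B\|\mathcal T_B\|_F$. We claim that $\|\mathcal T_B\|_F\le DQ^{r/4}$ when $|B|=r$.

- If $r=2$, the two legs are in different copies, and $\|\mathcal T_B\|_F\le\sqrt\Phi\le DQ^{1/2}$. For equal signs this uses $\|\sum_ka_k\otimes a_k\|_F^2\le\sum_{k,l}|a_k^*a_l|^2=\|A^*A\|_F^2$.
- If $r=3$, at least one index is not internal. So $\mathcal T_B=M^{-1/2}\sum_ka_k^{(\pm1)}\otimes t_k$ with $\|t_k\|_F\le q_k$. Its norm is at most $M^{-1/2}\|A\|\sqrt K\,\bar q\le\Phi^{1/4}\sqrt K\,\bar q\le DQ^{3/4}$.
- If $r\ge4$, the triangle inequality gives $\|\mathcal T_B\|_F\le\sum_kq_k^{r/2}\le K\bar q^{\,r/2}\le DQ^{r/4}$.

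The block sizes add up to $4n$, so the sum over tones is at most $D^bQ^n$. Multiplying the two bounds proves the theorem. ∎

### C. Gaussian amplitudes

In the Gaussian model, $\mathbb Eq_k^n=g_np_k^n$ with $g_n=\prod_{i=0}^{n-1}(1+i/M)$. We therefore define
$$\hat\kappa_n=T_n/g_n\quad(n\ge2),\qquad\hat\kappa_1=\frac{\|Y\|_F^2}{DM}-\sigma^2,$$
where $\hat\kappa_1$ is used only when $\sigma^2$ is known. For each fixed $n\ge1$, uniformly over each of the three classes,
$$\mathbb E\hat\kappa_n=\kappa_n,\qquad\operatorname{Var}\hat\kappa_n\lesssim Dp_0^{2n}U^n\lesssim\kappa_n^2/\Lambda_n.\tag{10}$$

For $n\ge2$, condition on $A$ and apply Theorem 1. We have $\mathbb E\bar q^{\,2n}\lesssim p_0^{2n}$ and $\mathbb E\Phi=(\sigma^2+\kappa_1)^2/M+\kappa_2$. All moments of a Gaussian polynomial of fixed degree are comparable, independently of the dimension [18]. Since $\Phi$ is a nonnegative polynomial of degree four, $\mathbb E\Phi^n\lesssim(\mathbb E\Phi)^n$, and so $\mathbb EQ^n\lesssim(p_0^2U)^n$. The conditional mean $\sum_kq_k^n$ has variance $O(K_0p_0^{2n})$, and $K_0\le DU^n$.

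For $n=1$, the trace of $\Sigma$ is deterministic. Hence
$$\operatorname{Var}\hat\kappa_1=\frac{\mathbb E\operatorname{tr}\Sigma^2}{MD^2}\le\frac{(\sigma^2+\kappa_1)^2}{MD}+\frac{\kappa_2}M\lesssim Dp_0^2U.$$

## IV. Inference of number of sources

### A. Counting limit

**Theorem 2.** *Consider any design satisfying (5).*

*(a) The class $\Theta$ is countable if and only if $\Lambda_3\to\infty$. In that case $\hat K=\hat\kappa_2^3/\hat\kappa_3^2$, which does not use the nominal values, has relative error $O_P(\Lambda_3^{-1/2})$ uniformly over $\Theta$.*

*(b) The class $\Theta^\circ$ is countable if and only if $\Lambda_2\to\infty$. In that case $\hat\kappa_1^2/\hat\kappa_2$ has relative error $O_P(\Lambda_2^{-1/2})$ uniformly over $\Theta^\circ$.*

*(c) If $W\to\infty$ and $K_0/D\lesssim W$, there is $c>0$ such that every estimator satisfies*
$$\liminf_{D\to\infty}\ \sup_\Theta\ \Pr\Big[|\hat K/K-1|>c\min(1,\Lambda_3^{-1/2})\Big]\ge\frac14.$$

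The sufficiency statements follow from (10), because $\kappa_n=Kp^n$ and $\Lambda_1\ge\Lambda_2\ge\Lambda_3$. Subsections B to E prove the converses.

### B. Poisson priors

Given a finite measure $\nu$ on powers and a number $s>0$, the *Poisson prior* $(\nu,s)$ sets $\sigma^2=s$ and draws the powers from a Poisson process of intensity $\nu$. The pairs $(p_k,\omega_k)$ then form a Poisson process of intensity $\nu(dx)\,d\omega$.

For two such priors, put $\Delta_n=\int x^n\,d(\nu_1-\nu_0)$. Theorem 6 in Appendix A bounds the distance between the two laws of $Y$ whenever $s_1-s_0+\Delta_1=0$. With unknown noise we ensure this by taking
$$s_0=P_0+\int x\,d\nu_1,\qquad s_1=P_0+\int x\,d\nu_0.\tag{11}$$
Part (a) of that theorem then has $\lambda=P_0$ and $\eta=1/(p_0^2W)$.

We use the usual testing argument. Suppose that both priors give the class mass $1-o(1)$, and that the two laws of $Y$ are at distance at most $\tau$ in TV. Suppose also that, with probability $1-o(1)$, the interval $[(1-e)K,(1+e)K]$ lies above a fixed threshold under one prior and below it under the other. Comparing $\hat K$ with the threshold is a test, so
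$$\sup\Pr\big[|\hat K/K-1|>e\big]\ge(1-\tau)/2-o(1).\tag{12}$$

### C. Converse for few tones

We prove (c). For $0<\delta\le1/4$, let $\nu_0$ have mass $K_0$ at $p_0$, and let $\nu_1$ have mass $K_0(1+\delta)^{-2}$ at $(1+\delta)p_0$. The noise variances (11) are at most $2P_0$. We have $\Delta_2=0$ and, for $n\ge3$,
$$|\Delta_n|=K_0p_0^n\big((1+\delta)^{n-2}-1\big)\le\delta K_0(2p_0)^n.$$
Since $W\to\infty$ and $U\lesssim W$, Theorem 6(a) gives
$$\mathrm{TV}^2\le\frac{\delta^2K_0^2}{D}\sum_{n\ge3}\Big(\frac4W\Big)^n\lesssim\delta^2\Lambda_3.$$

Choose $\delta=2c\min(1,\Lambda_3^{-1/2})$, with $c$ small enough that $\mathrm{TV}\le1/2$. Since $U\ge K_0/D$, we have $\delta^2K_0\gtrsim\min(K_0,U^2)\to\infty$. The relative fluctuations of the Poisson counts are therefore $o_P(\delta)$, while their means differ by the factor $(1+\delta)^2$. Now (12), with $e=\delta/2$, proves (c).

### D. Converse for many tones

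We complete (a). If $\Lambda_3\not\to\infty$, pass to a subsequence on which $\Lambda_3$ is bounded. By (5), $U\to\infty$ on it. If $W\ge K_0/D$ infinitely often, part (c) applies along those $D$, and $\Theta$ is not countable.

Otherwise $U\lesssim K_0/D$, and boundedness of $\Lambda_3$ gives $K_0\gtrsim D^2$. Fix an integer $L$. For $0\le i<L$, consider the parameters
$$K_i'=\lceil(1+i/L)K_0\rceil,\qquad p_i'=p_0\sqrt{K_0/K_i'},\qquad\sigma^2=2K_0p_0-K_i'p_i'.$$
They belong to $\Theta$ for large $D$. In the coordinates (3), the covariance matrix is
$$\Sigma=\big(2K_0p_0,\ p_0\sqrt{K_0}\,X_{K_i'}\big),\qquad X_K=\frac1{\sqrt K}\sum_{k=1}^K\varphi(\omega_k).\tag{13}$$
So $Y$ is generated from $X_{K_i'}$ by a Markov kernel that does not depend on $i$.

By Theorem 7 in Appendix B, after a change of $o(1)$ in TV, the law of each $X_{K_i'}$ has relative entropy at most $C'$ from the standard Gaussian law. The constant $C'$ does not depend on $L$. For uniform $i$, the mutual information between $i$ and the modified observation is thus at most $C'$.

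By Fano's inequality, every guess of $i$ from $Y$ has average error probability at least
$$1-\frac{C'+\log2}{\log L}-o(1),$$
which exceeds $1/2$ for a large fixed $L$. An estimator with vanishing relative error would identify $i$. Hence $\Theta$ is not countable.

### E. Converse for known noise variance

Suppose that $\Lambda_2$ is bounded along a subsequence. Then $U\gtrsim K_0/\sqrt D\gg1+K_0/D$, so $W\sim U\to\infty$.

Keep $\nu_0$ as above, and let $\nu_1$ have mass $K_0/(1+\delta)$ at $(1+\delta)p_0$. Then $\Delta_1=0$, so we may take $s_0=s_1=\sigma_0^2$. Again $|\Delta_n|\le\delta K_0(2p_0)^n$.

We apply Theorem 6(a) with $\lambda=P_0/8$. If $\sigma_0^2\ge P_0/2$, the required bound $S_t\succeq\lambda I$ on the interpolated covariance always holds.

Otherwise $P_0\le2K_0p_0$. Then $K_0/\sqrt D\lesssim W\le4K_0^2/D^2$, so $K_0\gtrsim D^{3/2}$. Each interpolating Poisson process has at least $K_0/2$ points except with probability $e^{-cK_0}$, and all its powers are at least $p_0$. By (4), the bound $S_t\succeq\lambda I$ fails with probability $O(De^{-cK_0/D})=o(1/K_0)$.

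In both cases Theorem 6 gives $\mathrm{TV}\le C\delta\Lambda_2^{1/2}+o(1)$. Taking a small fixed $\delta$, and $e=\delta/4$ in (12), shows that $\Theta^\circ$ is not countable. This completes the proof of Theorem 2. ∎

### F. Posterior distribution of the number of sources

Let $\Lambda_3\to\infty$, and take any sequence of priors on $\Theta$. Draw the parameters from the prior, $Y$ from (1), and $K'$ from the exact posterior of $K$. The pairs $(K',Y)$ and $(K,Y)$ have the same law, so both $\hat K/K$ and $\hat K/K'$ tend to one in probability. Hence $K'/K\to1$ in probability: the exact posterior counts the sources throughout the countable region.

## V. Multi-tone sources

### A. Independent multi-tone sources

**Corollary 3.** *Under (5), the class $\Theta$ is countable if and only if*
$$K_0\ll D^{5/4}\min(M,D)^{3/4}\quad\text{and}\quad\mathrm{SNR}\gg M^{-1/2}(D/K_0^2)^{1/6}.$$
*The class $\Theta^\circ$ is countable if and only if*
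$$K_0\ll MD^{3/2}\quad\text{and}\quad\mathrm{SNR}\gg M^{-1/2}(D/K_0^2)^{1/4}.$$

*Proof.* Within a factor of two,
$$U\ \text{ equals }\ 1+\frac{K_0}D+\frac{K_0^2}{MD^2}+\frac1{M\,\mathrm{SNR}^2}.$$
So $\Lambda_n\to\infty$ exactly when each of these four terms is $o\big((K_0^2/D)^{1/n}\big)$. Take $n=3$ and $n=2$. ∎

In this regime there is no fixed SNR limit: the threshold tends to zero even for $M=1$.

When $M\le D$, no other placement of the $D$ sensors at distinct integer positions enlarges the countable region for $\Theta$. Indeed, the proof of Theorem 6(a) uses only $\|v\|^2=D$ and $\int vv^*d\omega=I$, so Theorem 2(c) holds for every such array. In the remaining case of Section IV-D we have $K_0\gtrsim D^2$. Then $W\ge K_0^2/D^3\gtrsim K_0/D$, and (c) applies there too.

### B. Overlapping multi-tone sources

When the tones of different sources overlap, $A$ may have rank one, and eigenvalue criteria then see a single source [1]. The statistic (7) does not rely on the rank of $A$.

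**Corollary 4.** *Let $A$ be any deterministic matrix with $\|a_k\|^2=Mp>0$ for all $k$. Let the DOA distribution, which may be unknown, satisfy the assumptions of Theorem 1 for $n=3$ with fixed $\beta$. If*
$$K^2\gg D\Big(1+\frac KD+\frac{\Phi}{D^2p^2}\Big)^3,$$
*then $T_2^3/T_3^2=K(1+o_P(1))$. In particular, this holds for every overlap pattern when $\sqrt D\ll K\ll D^{5/4}$ and $\sigma^2\lesssim\sqrt M\,Kp$.*

*Proof.* Theorem 1 gives $T_n=Kp^n(1+o_P(1))$ for $n=2,3$. For the last statement, use $\sqrt\Phi\le Kp+\sigma^2/\sqrt M$. ∎

### C. Decayed multi-tone sources

We return to Gaussian amplitudes and uniform DOAs, now with individual powers. For $N\ge2$, define
$$e_N(R)=\min_{c_2,\dots,c_N\in\mathbb R}\ \max_{1\le x\le R}\Big|1-\sum_{n=2}^Nc_nx^n\Big|.\tag{14}$$
These numbers are positive and non-increasing in $N$, and they tend to zero by the Weierstrass theorem. The first is $e_2(R)=(R^2-1)/(R^2+1)$.

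**Theorem 5.** *Assume (5), and fix $R>1$ and $N\ge2$.*

*(a) If $\Lambda_N\to\infty$, there is an estimator such that $\sup_{\Theta_R}\Pr[|\hat K/K-1|>e]\to0$ for every $e>e_N(R)$.*

*(b) If $\Lambda_{N+1}(\log K_0)^{2N+2}\to0$, then every estimator satisfies $\liminf\sup_{\Theta_R}\Pr[|\hat K/K-1|>e]\ge1/2$ for every $0<e<e_N(R)$.*

*When both conditions hold, the best attainable relative error is therefore exactly $e_N(R)$.*

*Proof.* For (a), take $\hat K=\sum_{n=2}^Nc_n\hat\kappa_n/p_0^n$, with the optimal coefficients in (14). Its bias is at most $e_NK$. By (10), its standard deviation is $O(K\Lambda_N^{-1/2})$.

For (b), the Hahn–Banach and Riesz theorems give a signed measure $\mu$ on $[1,R]$ of total variation norm one, with
$$\int d\mu=e_N,\qquad\int x^nd\mu=0\quad(2\le n\le N).$$
Its positive and negative parts have masses $(1\pm e_N)/2$. Both exceed $1/(2R^2)$, because $e_N\le e_2$.

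Let $\nu_0,\nu_1$ be the images of $K_0\mu^+,K_0\mu^-$ under $x\mapsto p_0x$, and use the noise variances (11). Then $\Delta_2=\dots=\Delta_N=0$ and $|\Delta_n|\le K_0(Rp_0)^n$. Whenever $\eta R^2p_0^2\le1/2$, Theorem 6 gives
$$\mathrm{TV}^2\le\frac{2K_0^2}{D}\,(\eta R^2p_0^2)^{N+1}.\tag{15}$$
The hypothesis and (5) imply $U\gg\log^2K_0$. There are two cases.

*Case $W\ge K_0/D$.* Here $U\le3W$ for large $D$. With $\eta=1/(p_0^2W)$, (15) gives $\mathrm{TV}^2\lesssim\Lambda_{N+1}\to0$. Under the two priors, $K/K_0$ tends to $(1\pm e_N)/2$ in probability. So (12) applies for every $e<e_N$.

*Case $W<K_0/D$.* Here $U\le3K_0/D$ for large $D$. Fix $\epsilon\in(0,1/2)$ with $e(1+2\epsilon)<e_N$. Under both priors, add $m=\lceil\epsilon K_0\rceil$ sources with powers
$$p_0\Big(\frac{1+R}2+\frac{\xi_k}{\log K_0}\Big),\qquad\xi_k\ \text{independent }\mathcal N(0,1),$$
clipped to $[p_0,Rp_0]$. Clipping occurs with probability at most $2m\exp(-(R-1)^2\log^2K_0/8)=o(1)$, so we may ignore it when bounding TV.

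Reveal $\Sigma$ and the DOAs of the added sources, which can only increase TV. Given these DOAs, the added sources contribute to $\Sigma$ a known shift and a centred Gaussian vector with covariance
$$C=\frac{p_0^2}{\log^2K_0}\sum_{k=1}^m\tilde u(\omega_k)\tilde u(\omega_k)^T.$$
Since $m/D\gg\log^2K_0\gtrsim\log^2D$, (4) shows that $C\succeq\lambda I$ with probability $1-o(1)$, where $\lambda=p_0^2m/(2\log^2K_0)$.

Theorem 6(b) then applies with $\eta p_0^2=4D\log^2K_0/m\lesssim(\log^2K_0)/U$. The right side of (15) is $O(\Lambda_{N+1}\log^{2N+2}K_0)=o(1)$. Finally, $K/K_0$ tends to $(1\pm e_N)/2+\epsilon$ under the two priors. The intervals in (12) are separated because $e(1+2\epsilon)<e_N$. ∎

For example, let $K_0=D^\alpha$ with $\alpha>1$, and take enough tones that $W\lesssim K_0/D$. Then $\Lambda_n$ is of order $D^{1-(n-2)(\alpha-1)}$. The best relative error is $e_2(R)$ for $\alpha>2$. For $N\ge3$, it is $e_N(R)$ when
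$$1+\frac1{N-1}<\alpha<1+\frac1{N-2}.$$
If the powers vary within a factor $R=2$, this gives $3/5$ for $\alpha>2$, and $50/293\approx0.17$ for $3/2<\alpha<2$. The second value follows from equioscillation in (14) at $x=1,\ 14/9,\ 2$.

## VI. Conclusion

For $K\gg\sqrt D$ equal-power Gaussian sources with uniform spatial frequencies, we have found exactly when a uniform linear array can estimate $K$ with vanishing relative error. With unknown noise variance and sufficient SNR, the limit grows from $D^{5/4}$ for one tone to $D^2$ for $D$ tones, and further tones do not raise it. Knowing the noise variance removes this ceiling. Unequal powers lead to a sequence of error levels given by (14).

The results are asymptotic, and the constants in the estimator have not been optimized. We have not determined the optimal rate of convergence outside the regime of Theorem 2(c), the behaviour inside the logarithmic windows of Theorem 5, or the best array geometry when $M>D$.

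## Appendix A. Interpolation between Poisson priors

Let $\nu_0,\nu_1$ be finite measures on $(0,\bar x]$, and put $\Delta_n=\int x^nd(\nu_1-\nu_0)$. Let $s_0,s_1>0$ satisfy $s_1-s_0+\Delta_1=0$. For $t\in[0,1]$, let $\nu_t$ and $s_t$ be the linear interpolants. Put
$$S_t=s_tI+\sum x\,u(\omega),$$
where the sum runs over a Poisson process of intensity $\nu_t(dx)\,d\omega$.

**Theorem 6.** *Let $\lambda>0$, and consider either of the following observations.*

*(a) $M$ conditionally independent $\mathcal{CN}(0,S_t)$ vectors, where $S_t\succeq\lambda I$ almost surely for all $t$. Put $\eta=MD^2/\lambda^2$.*

*(b) The coordinate vector of $S_t$ plus an independent centred Gaussian vector with covariance $C\succeq\lambda I$. Put $\eta=2D/\lambda$.*

*If $\eta\bar x^2\le1/2$, the laws of the observation at $t=0$ and $t=1$ satisfy*
$$\mathrm{TV}\le\Big(\frac1D\sum_{n\ge2}\eta^n\Delta_n^2\Big)^{1/2}.\tag{16}$$
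*In case (a) with $s_0=s_1$, the bound $S_t\succeq\lambda I$ may fail with probability at most $\epsilon$ for each $t$, at the cost of adding $\epsilon\int d(\nu_0+\nu_1)$ to (16).*

*Proof.* Let $f$ be a function of the observation with values in $[0,1]$, and let $F(S)=\mathbb E_Sf$ be its mean given $S$. The function $F$ is smooth. Its directional derivative $\partial_IF$ is bounded on $S\succeq\min(s_0,s_1)I$.

Write $\mathbb EF(S_t)$ as a series over the number of Poisson points and differentiate term by term:
$$\frac d{dt}\mathbb EF(S_t)=\mathbb E\Big[(s_1-s_0)\partial_IF(S_t)+\iint\big(F(S_t+xu)-F(S_t)\big)\,d\omega\,d(\nu_1-\nu_0)\Big].\tag{17}$$
Since $I=\int u\,d\omega$ and $s_1-s_0=-\Delta_1$, the bracket at $S_t=S$ equals
$$\iint\big(F(S+xu)-F(S)-x\,\partial_uF(S)\big)\,d\omega\,d(\nu_1-\nu_0).\tag{18}$$

Let $\mathcal L_{x,\omega}$ be the likelihood ratio of the observation at $S+xu(\omega)$ to that at $S$. We claim that
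$$\mathbb E_S[\mathcal L_{x,\omega}\mathcal L_{x',\omega'}]=\sum_{n\ge0}c_n\big(xx'k(\omega,\omega')\big)^n,\qquad c_n\iint|k|^n\,d\omega\,d\omega'\le\frac{\eta^n}D\quad(n\ge2),\tag{19}$$
for a kernel $k$ and coefficients $c_n\ge0$.

In case (a), whiten by $S$. The two covariances become $\Sigma_1=I+zz^*$ and $\Sigma_2=I+z'z'^*$, with $\|z\|^2,\|z'\|^2\le\bar xD/\lambda<1$. For one vector, the Gaussian integral equals
$$\det(\Sigma_1+\Sigma_2-\Sigma_1\Sigma_2)^{-1}=(1-|z^*z'|^2)^{-1}.$$
So the left side of (19) is $(1-xx'k)^{-M}$, with $k=|v(\omega)^*S^{-1}v(\omega')|^2$. The claim follows from
$$c_n=\binom{M+n-1}{n}\le M^n,\qquad k\le\frac{D^2}{\lambda^2},\qquad\iint k=\operatorname{tr}S^{-2}\le\frac D{\lambda^2}.$$

In case (b), the left side of (19) is $\exp(xx'k)$, with $k=\tilde u(\omega)^TC^{-1}\tilde u(\omega')$. The claim follows from
$$c_n\le1,\qquad|k|\le\frac{2D}\lambda,\qquad\iint k^2=\operatorname{tr}C^{-2}\le\frac{2D}{\lambda^2}.$$

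Now put $\mathcal R_{x,\omega}=\mathcal L_{x,\omega}-1-x\,\partial_x\mathcal L_{x,\omega}|_{x=0}$. Differentiating the identity in (19) at $x=0$ and at $x'=0$ shows that
$$\mathbb E_S[\mathcal R_{x,\omega}\mathcal R_{x',\omega'}]=\sum_{n\ge2}c_n(xx'k)^n.$$
Expression (18) equals $\mathbb E_S\big[f\iint\mathcal R_{x,\omega}\,d\omega\,d(\nu_1-\nu_0)\big]$. By the Cauchy–Schwarz inequality, its square is at most $\sum_{n\ge2}c_n\Delta_n^2\iint|k|^n$. Using (19), integrating over $t$ and taking the supremum over $f$ proves (16).

If $s_0=s_1$, the bracket in (17) never exceeds $\int d(\nu_0+\nu_1)$ in absolute value. Using this bound on the exceptional event gives the last statement. ∎

## Appendix B. Entropic limit theorem for random steering vectors

Let $\mathsf P$ be the law of the vector $X=X_K$ in (13), and let $\gamma$ be the standard Gaussian law on $\mathbb R^{2D-2}$.

**Theorem 7.** *Let $D\ge2$, and suppose that $\epsilon=4De^{-K/(96D)}\le1/2$. Then there is a law $\tilde{\mathsf P}$ such that*
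$$\mathrm{TV}(\mathsf P,\tilde{\mathsf P})\le\epsilon,\qquad\mathrm{KL}(\tilde{\mathsf P}\,\|\,\gamma)\le CD^2/K,$$
*where $C$ is an absolute constant.*

*Proof.* Let $J$ be the diagonal matrix with entry $j$ at the two coordinates of frequency $j$. Put $\psi(\omega)=\sqrt2(-\sin j\omega,\cos j\omega)_{1\le j<D}$, which is a fixed rotation of $\varphi(\omega)$. Then
$$\varphi'=J\psi,\qquad\psi'=-J\varphi,\qquad\psi^TJ\varphi=0,\qquad\|\psi\|^2=2D-2.$$
Write $\varphi_k,\psi_k$ for the values at $\omega_k$, and $\partial_k=\partial/\partial\omega_k$. Define
$$\Gamma=\frac1K\sum_k\psi_k\psi_k^T,\qquad H=\Gamma-I.$$
Each entry of $H$ has mean zero and variance at most $4/K$.

*1) Truncation.* Put $\chi=\min\{1,\max\{0,2-4\|H\|\}\}$, a Lipschitz function of the DOAs. By (4), $z=\mathbb E\chi^2\ge1-\epsilon$. Let $\tilde{\mathsf P}$ be the law of $X$ when the DOAs have joint density $\chi^2/z$. Then
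$$\mathsf P=z\tilde{\mathsf P}+(1-z)\mathsf P'\tag{20}$$
for some law $\mathsf P'$. This gives the TV bound.

*2) Interpolation.* For any bounded random vector $X$ and $t>0$, let
$$X(t)=aX+bG,\qquad a=e^{-tJ^2},\qquad b=(I-a^2)^{1/2},$$
where $G\sim\gamma$ is independent of $X$. Let $f_t$ be the density of $X(t)$ with respect to $\gamma$. De Bruijn's identity for this Ornstein–Uhlenbeck semigroup [19] states that
$$\frac d{dt}\mathrm{KL}(X(t)\,\|\,\gamma)=-\mathcal F(t),\qquad\mathcal F(t)=\mathbb E\|J\nabla\log f_t(X(t))\|^2,$$
and the relative entropy tends to zero as $t\to\infty$.

By integration by parts, $\mathcal F(t)^{1/2}$ is the supremum of
$$\mathcal S(g)=\mathbb E\big[(JX(t))\cdot g(X(t))-\operatorname{tr}(J\nabla g(X(t)))\big]$$
over smooth compactly supported vector fields $g$ with $\mathbb E\|g(X(t))\|^2\le1$. Here $\nabla g$ is the Jacobian matrix. Gaussian integration by parts gives $\mathbb E[(JbG)\cdot g]=\mathbb E\operatorname{tr}(Jb^2\nabla g)$. Hence, with $\zeta(x)=a\,g(ax+bG)$,
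$$\mathcal S(g)=\mathbb E\big[(JX)\cdot\zeta(X)-\operatorname{tr}(J\nabla\zeta(X))\big].\tag{21}$$
We bound (21) under $\mathsf P$ for large times, and under $\tilde{\mathsf P}$ for small times.

*3) Large times.* On the torus of DOAs, the function $\sum_k\partial_k[K^{-1/2}\psi_k\cdot\zeta(X)]$ has mean zero. This says that $\mathbb E[(JX)\cdot\zeta]=\mathbb E\operatorname{tr}(\nabla\zeta\,J\Gamma)$. Under $\mathsf P$ we therefore have
$$\mathcal S(g)=\mathbb E\operatorname{tr}(\nabla g\;aJHa)=\mathbb E\big[G^Tb^{-1}aJHa\,g(X(t))\big].$$
The second equality is Gaussian integration by parts, since $H$ is independent of $G$. By the Cauchy–Schwarz inequality,
$$\mathcal F(t)\le\mathbb E\|b^{-1}aJHa\|_F^2\le\frac{16}K\sum_{j\ge1}\frac{j^2}{e^{2tj^2}-1}\sum_{j\ge1}e^{-2tj^2}\le\frac{2\pi}{Kt^2}.$$
Here we used $e^{2x}-1\ge2xe^x$ and $\sum_{j\ge1}e^{-tj^2}\le\frac12\sqrt{\pi/t}$.

Let $\mathsf P_t$ and $\tilde{\mathsf P}_t$ be the laws of $X(t)$ started from $\mathsf P$ and $\tilde{\mathsf P}$. Integrating from $\tau=D^{-2}$ to infinity gives $\mathrm{KL}(\mathsf P_\tau\|\gamma)\le2\pi D^2/K$.

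The mixture (20) persists at time $\tau$. The weighted average of the relative entropies of its components exceeds that of the mixture by at most the entropy of the weights, which is at most $2\sqrt\epsilon$. Since $z\ge1/2$ and $\sqrt\epsilon\lesssim D^{3/2}/K$,
$$\mathrm{KL}(\tilde{\mathsf P}_\tau\|\gamma)\le\frac1z\Big(\frac{2\pi D^2}K+2\sqrt\epsilon\Big)\lesssim\frac{D^2}K.\tag{22}$$

*4) Small times.* In this step, expectations still refer to uniform DOAs. The function $\sum_k\partial_k[\chi^2K^{-1/2}(\Gamma^{-1}\psi_k)\cdot\zeta(X)]$ has mean zero. The terms in which the derivative falls on $\zeta$ add up to $\chi^2\operatorname{tr}(J\nabla\zeta)$. So the functional (21) for $\tilde{\mathsf P}$ equals $z^{-1}\mathbb E[\chi\,\Xi\cdot\zeta]$. Here $\Xi=0$ where $\chi=0$, and elsewhere
$$\Xi=\chi\Gamma^{-1}HJX-\frac{\chi}{\sqrt K}\Gamma^{-1}\sum_k(\partial_k\Gamma)\Gamma^{-1}\psi_k+\frac2{\sqrt K}\Gamma^{-1}\sum_k(\partial_k\chi)\psi_k.\tag{23}$$
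Since $\|\zeta(X)\|\le\|g(X(t))\|$, the quantity $\mathcal F(t)$ for $\tilde{\mathsf P}$ is at most $z^{-1}\mathbb E\|\Xi\|^2$, for every $t>0$.

On $\{\chi>0\}$ we have $\|\Gamma\|\le3/2$ and $\|\Gamma^{-1}\|\le2$. Thus, for any real numbers $c_k$,
$$\Big\|\sum_kc_k\varphi_k\Big\|=\Big\|\sum_kc_k\psi_k\Big\|\le\sqrt{3/2}\;K\max_k|c_k|.\tag{24}$$

For the second term of (23), use $\partial_k\Gamma=-K^{-1}(J\varphi_k\psi_k^T+\psi_k\varphi_k^TJ)$ to write
$$\sum_k(\partial_k\Gamma)\Gamma^{-1}\psi_k=-\frac1K\Big[J\sum_k(\psi_k^T\Gamma^{-1}\psi_k)\varphi_k+\sum_k(\varphi_k^TJ\Gamma^{-1}\psi_k)\psi_k\Big].$$
The coefficients in the two sums are bounded by $4D$ and $4D^2$, and $\|J\|\le D$. By (24), the second term has norm $O(D^2/\sqrt K)$.

The third term obeys the same bound, by (24) and the almost-everywhere estimate $|\partial_k\chi|\le4\|\partial_k\Gamma\|\le16D^2/K$.

For the first term, put $B_k=\psi_k\psi_k^T-I$. Since $\psi^TJ\varphi=0$,
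$$K^{3/2}HJX=\sum_{k\ne l}B_kJ\varphi_l-\sum_kJ\varphi_k.$$
Two terms of the double sum are orthogonal in $L^2$ unless they have the same unordered pair of indices. Also $\mathbb EB_1^2=(2D-3)I$, so
$$\mathbb E\|B_1J\varphi_2\|^2=(2D-3)\operatorname{tr}J^2\le4D^4.$$
The single sum has second moment $K\operatorname{tr}J^2\le2KD^3$. Therefore $\mathbb E\|HJX\|^2\lesssim D^4/K$.

Altogether, $\mathcal F(t)\lesssim D^4/K$ under $\tilde{\mathsf P}$, uniformly in $t$.

*5) Conclusion.* Integrate de Bruijn's identity over $(t,\tau)$ and let $t\to0$. Lower semicontinuity of relative entropy and (22) give
$$\mathrm{KL}(\tilde{\mathsf P}\|\gamma)\le\mathrm{KL}(\tilde{\mathsf P}_\tau\|\gamma)+O(\tau D^4/K)\lesssim D^2/K.\qquad∎$$
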